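# A sharp threshold for the number of iterations needed to recover sparse signals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Given enough measurements, orthogonal matching pursuit recovers all $K$-sparse signals in $O(K)$ iterations. We study all methods in which an iteration multiplies one vector by the measurement matrix and one by its transpose, with other computation free. For real Gaussian $m\times n$ matrices with $K\to\infty$, $n/K\to\infty$ and $m\sim CK\ln(n/K)$, the number of iterations needed changes abruptly at $C=2e$. If $C>2e$, then with high probability a bounded number of iterations recovers all $K$-sparse signals to any fixed relative accuracy, up to a multiple of the noise. If $C<2e$ and the relative noise level is any fixed positive number, there is a signal, depending on the matrix, on which every method needs order $m$ iterations even to produce a correlated estimate. For signals independent of the matrix the threshold is $C=2$, and above it we find the optimal exponent of the failure probability in the small-noise limit.

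**KEYWORDS** Compressed sensing; orthogonal matching pursuit; number of iterations; phase transition; lower bound

## 1. Introduction

Iterative methods are widely used for sparse recovery because each iteration is cheap. We work with the model

$$y=\Phi x+w,\tag{1}$$

in which $x\in\mathbf R^n$ has at most $K$ nonzero entries, $\Phi\in\mathbf R^{m\times n}$ is the measurement matrix and $w$ is noise. An iteration of orthogonal matching pursuit (OMP) applies $\Phi^{\mathsf T}$ to the residual, reads the column with the largest correlation, and projects onto the columns read so far. It is therefore an instance of the scheme in Table 1, which we call a *method with $q$ iterations*. Each choice in the table may be any measurable function of $y$, the earlier answers and an independent random seed.

**Table 1.** A method with $q$ iterations.

| | |
|---|---|
| Input: | $y$ |
| For $k=1,\dots,q$: | choose $p_k\in\mathbf R^m$ and receive $\Phi^{\mathsf T}p_k$; |
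| | choose $z_k\in\mathbf R^n$ and receive $\Phi z_k$. |
| Output: | $\widehat x\in\mathbf R^n$ |

Iterative thresholding, conditional gradient methods and approximate message passing also have this form. So do CoSaMP and subspace pursuit, if each column read, or each inner least squares step, counts as an iteration.

The iteration count of OMP is usually studied through the restricted isometry constant $\delta_s$. This is the least $\delta$ such that $|\|\Phi x\|^2-\|x\|^2|\le\delta\|x\|^2$ for all $s$-sparse $x$. Mo (2015) found the sharp condition for recovery in $K$ iterations. Zhang (2011) proved stable recovery in $30K$ iterations when $\delta_{31K}\le1/3$, and Wang and Shim (2016) lowered the count for exact recovery. Chen et al. (2022) showed that $\lfloor\alpha K\rfloor$ iterations suffice when $w=0$, $\delta_{K+\lfloor\alpha K\rfloor}\le\delta$ and

$$\alpha=-\frac{4(1+\delta_1)}{1-\delta}\ln\frac{1-\delta}{2}.$$

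A Gaussian matrix meets such conditions when $m\ge CK\ln(n/K)$ with a large constant $C$. See Blanchard et al. (2011) for the requirements that this approach gives for other greedy methods. For a fixed signal, $K$ iterations of OMP succeed with about $2K\ln(n-K)$ measurements (Fletcher & Rangan, 2012). For $\ell_1$ minimization, Donoho and Tanner (2009) obtained the constants $C=2$ for a fixed signal and $C=2e$ for all signals at once.

These results leave open how much could be gained from a better selection rule, a nonconvex penalty or more iterations. The amount of information in $y$ is not the obstacle, since exhaustive search works for every $C>0$ when the noise is small enough.

In this paper, we show that $2$ and $2e$ are the thresholds for the whole class in Table 1, provided that arbitrarily small noise must be tolerated. Above the relevant threshold, a bounded number of iterations gives any fixed accuracy that the noise permits. Below it, every method needs a number of iterations proportional to $m$, which is the number needed to read the entire matrix.

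We now fix the setting and notation. Throughout, $\Phi$ has independent $N(0,1/m)$ entries and

$$K\to\infty,\qquad L:=\ln(n/K)\to\infty,\qquad \frac{m}{KL}\to C\in(0,\infty).\tag{2}$$

All statements are for sufficiently large $K$ along such a sequence. Put $b=2/C$, so that $KL=(b/2+o(1))m$, $K=o(m)$ and $m=o(n)$. Let

$$h(a)=a-1-\ln a .$$

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The orthogonal projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. The restriction of $x$ to an index set $T$ is $x_T$, and $t_+=\max\{t,0\}$.

## 2. Main results

Fix $K$ disjoint blocks of $N=\lfloor n/K\rfloor$ indices. Let $\mathcal X$ consist of the $N^K$ vectors that have one entry equal to $1$ in each block and are zero elsewhere. Define

$$x_\Phi=\arg\min_{x\in\mathcal X}\|\Phi x\|.$$

In the lower bounds, the noise is independent of everything else, with

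$$w\sim N(0,\eta^2KI_m/m),\qquad 0<\eta\le1/2.\tag{3}$$

Thus $\|w\|$ is close to $\eta\|x\|$ for $x\in\mathcal X$. Fix $\tau\in(0,1)$ and say that a method *succeeds* if $|\langle\widehat x,x\rangle|>\tau\|\widehat x\|\|x\|$. This is a weak requirement: failure implies $\|\widehat x-x\|\ge\sqrt{1-\tau^2}\,\|x\|$.

**Theorem 2.1:** *Assume (2).*

*(a) If $C<2e$, there is $c=c(C,\tau)>0$ with the following property. For every noise level $\eta$ in (3), every method with*

$$1\le q\le\frac{cm}{\ln(1/\eta)}\tag{4}$$

*iterations succeeds on $y=\Phi x_\Phi+w$ with probability at most $e^{-cm}$.*

*(b) If $C>2e$, there are positive constants $c,D,J$, depending only on $C$, and a deterministic method for which the following holds with probability at least $1-e^{-cm}$. For all $K$-sparse $x$, all $w\in\mathbf R^m$ and all integers $l\ge1$, the estimate after $Jl$ iterations satisfies*

$$\|\widehat x-x\|\le D\big(2^{-l}\|x\|+\|w\|\big).\tag{5}$$

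*(c) For every $C$ and every sufficiently small fixed $\eta$, there is a method with $\lceil4bm/\ln(1/\eta)\rceil$ iterations such that, with probability tending to one, $\|\widehat x-x\|\le4\sqrt\eta\,\|x\|$ for all $K$-sparse $x$ and all $\|w\|\le2\eta\|x\|$.*

**Theorem 2.2:** *Assume (2), and let $x$ be uniform on $\mathcal X$ and independent of $\Phi$.*

*(a) If $C<2$, the conclusion of Theorem 2.1(a) holds with $x$ in place of $x_\Phi$.*

*(b) If $C>2$ and $\epsilon>0$, there is $c=c(C,\tau,\epsilon)>0$ such that, under (3), every method satisfying (4) fails with probability at least $e^{-m(h(b)+\epsilon)/2}$.*

*(c) If $C>2$ and $\epsilon>0$, there are $D,J$, depending only on $C$ and $\epsilon$, and a deterministic method with the following property. For each fixed set $T$ of $K$ indices, outside an event of probability at most $e^{-m(h(b)-\epsilon)/2}$, inequality (5) holds for all $x$ supported in $T$, all $w$ and all $l$.*

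**Remark 2.1 (Performance of Theorems 2.1 and 2.2):** For small fixed noise, the number of iterations needed for uniform recovery jumps at $C=2e$ from a constant to order $m/\ln(1/\eta)$. Theorem 2.1(c) shows that this order is exact. The hard signal $x_\Phi$ is the same for all methods. A union bound therefore also covers the best of $e^{cm/2}$ methods, chosen with full knowledge of $\Phi$, $x$ and $w$.

A method with $\alpha K$ iterations satisfies (4) whenever $\eta\ge(n/K)^{-cC/(2\alpha)}$. Below $2e$, then, no choice of $\alpha$ and no change in the selection rule of OMP gives uniform recovery that tolerates even this vanishing noise. For $C>2$, Theorem 2.2 identifies $h(2/C)/2$ as the best failure exponent of methods with $o(m)$ iterations, in the limit of small fixed noise.

**Remark 2.2 (Scope):** Some noise is necessary in the lower bounds. If $w=0$, then $2K$ rows of $\Phi$ almost surely determine every $K$-sparse signal, and Table 1 allows exhaustive search. The bounds count products with $\Phi$ and $\Phi^{\mathsf T}$, so they do not rule out polynomial-time algorithms that use the entries of $\Phi$ in other ways. The method behind (5) solves one simple convex problem per iteration, whereas the method in Theorem 2.1(c) uses exhaustive search.

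**Remark 2.3 (Main differences from earlier work):** Existing evidence for a barrier in the Gaussian model concerns signals independent of $\Phi$. It includes an overlap gap property (Gamarnik & Zadik, 2022) and low-degree lower bounds for detection (Bandeira et al., 2022). Celentano et al. (2020) proved sharp bounds for first-order methods in the proportional regime, with a bounded number of iterations and coordinatewise Lipschitz updates. Here the updates are arbitrary and their number may be proportional to $m$. Lower bounds on adaptive matrix–vector products were proved for principal components by Simchowitz et al. (2018), whose idea of tracking the overlap between the queries and a planted vector we use, and for ill-conditioned regression by Braverman et al. (2020). We know of no earlier result identifying $2e$ as a barrier for a general class of algorithms.

The lower bounds are the main contribution. Ranking signals by $\|\Phi x\|$, as in the definition of $x_\Phi$, was suggested by the characteristic sets of Chen et al. (2022). The bound (5) combines the known $\ell_1$ thresholds with a restart scheme of the kind studied by Roulet et al. (2020).

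## 3. Proof of the main theorems

### 3.1. Preliminaries

We use three standard facts. For (P.2), see Davidson and Szarek (2001).

- **(P.1)** For $a<1$, $\mathbb P(\chi_m^2\le am)\le e^{-mh(a)/2}$, with equality up to a factor $e^{o(m)}$ when $a$ is fixed. For $a>1$, $\mathbb P(\chi^2_m\ge am)\le e^{-mh(a)/2}$.
- **(P.2)** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ or more in a given direction with probability at most $e^{-t^2/2}$. The extreme singular values of an $m\times r$ standard Gaussian matrix, $r\le m$, have means in $[\sqrt m-\sqrt r,\sqrt m+\sqrt r]$.
- **(P.3)** A ball or sphere of radius $R$ in $\mathbf R^r$ contains a $\delta$-net with at most $(1+2R/\delta)^r$ points.

The function $h$ decreases from $\infty$ to $0$ on $(0,1]$. Let $a_*\in(0,1)$ solve $h(a_*)=b$. Since $h(1/e)=1/e$,

$$C<2e\ \Longrightarrow\ a_*<1/e<b,\qquad\qquad C>2e\ \Longrightarrow\ h(b)>b.\tag{6}$$

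**Lemma 3.1:** *For each $a\in(a_*,1)$ there is $c>0$ such that $\mathbb P(\|\Phi x_\Phi\|^2>aK)\le e^{-cm}$.*

The proof is in Appendix 1.

### 3.2. Main idea

If $\|y\|^2/K$ is below $b$, the correlations of the true columns with $y$ are hidden among those of many false columns. The next proposition shows that this remains an obstacle for a number of adaptive iterations proportional to $m$.

**Proposition 3.1:** *Fix $a\in(0,b)$. There is $c_0=c_0(a,b,\tau)>0$ with the following property. Let $x$ be uniform on $\mathcal X$ and independent of $\Phi$, let $w$ satisfy (3), and let $1\le q\le c_0m/\ln(1/\eta)$. Then every method with $q$ iterations satisfies*

$$\mathbb P(\text{success}\mid y)\le e^{-c_0m}\qquad\text{whenever }0<\|y\|^2\le aK.$$

We derive the theorems from it in four steps.

*Step 1: Reduction to small noise.* A method can add independent Gaussian noise to its input. After decreasing $c$, it thus suffices to prove each lower bound for $\eta\le\eta_0$, where $\eta_0$ is any positive constant. For $x$ independent of $\Phi$, note that $\|y\|^2/K$ is distributed as $(1+\eta^2)\chi_m^2/m$.

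*Step 2: Theorem 2.2(a) and (b).* If $C<2$, then $b>1$. Choose $a$ and $\eta_0$ with $1+\eta_0^2<a<b$. By (P.1), the event $\|y\|^2>aK$ has exponentially small probability, so Proposition 3.1 gives (a).

If $C>2$, choose $a<b<1$ and $\eta_0$ with $h(a/(1+\eta_0^2))<h(b)+\epsilon$. The failure probability is at least

$$(1-e^{-c_0m})\,\mathbb P\big(\chi^2_m\le am/(1+\eta_0^2)\big),$$

and (P.1) gives (b).

*Step 3: Theorem 2.1(a).* We use a planting argument in the manner of Achlioptas and Coja-Oghlan (2008). By (6), Proposition 3.1 applies with $a=1/e$. With its constant $c_0$, choose $a_1\in(a_*,1/e)$ such that $h(a_1)>b-c_0$. Then choose $\eta_0$ such that $\sqrt{a_*}+3\eta_0\le\sqrt{a_1}$.

Outside an event of exponentially small probability, Lemma 3.1 and (P.1) give $\|\Phi x_\Phi\|\le(\sqrt{a_*}+\eta_0)\sqrt K$ and $\|w\|\le2\eta_0\sqrt K$. In that case $\|\Phi x_\Phi+w\|^2\le a_1K$. The probability that this inequality holds and the method succeeds on $x_\Phi$ is at most

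$$\sum_{x\in\mathcal X}\mathbb P\big(\|\Phi x+w\|^2\le a_1K,\ \text{success on }x\big)\le N^Ke^{-mh(a_1)/2}e^{-c_0m}\le e^{-c_0m/2+o(m)}.$$

Here the sum is $N^K$ times the corresponding probability for a uniform signal, and $N^K\le e^{(b/2+o(1))m}$.

*Step 4: The upper bounds.* Theorems 2.1(c) and 2.2(c) are proved in Appendix 4. If $C>2e$, use (6) to choose $\epsilon$ with $h(b)-\epsilon>b$. A union bound in Theorem 2.2(c) over the $\binom nK\le e^{(b/2+o(1))m}$ supports gives Theorem 2.1(b). ∎

### 3.3. Proof of Proposition 3.1

Two estimates, (11) and (13), are proved in the appendices. Set

$$a'=\frac{a+b}2,\quad \kappa=(\sqrt b-\sqrt{a'})^2,\quad \varepsilon=\min\Big\{\frac12,\frac{\kappa}{256}\Big\},\quad \theta=\min\Big\{\tau^2,\frac{\varepsilon^2}{64},a'-a\Big\}.$$

*Step 1: Change of measure.* Fix the seed and $y$. Put $A=\sqrt m\,\Phi$, $v=x/\sqrt K$, $s=\sqrt{m/K}\,y$ and $\sigma^2=1+\eta^2$. Then $\|s\|^2\le am$. Let $\gamma_t$ be the density of $N(0,tI_m)$, and let $\mathbb P_0$ be the unconditional law of the independent pair $(v,A)$. For each $v$, the vector $s$ has density $\gamma_{\sigma^2}$. Hence the law of $(v,A)$ given $y$ has density

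$$\Lambda=\gamma_{\eta^2}(s-Av)/\gamma_{\sigma^2}(s)$$

with respect to $\mathbb P_0$. Under $\mathbb P_0$ we run the method on the fixed input $y$, so its queries are independent of $v$.

Add an initial iteration with $p_1=s/\|s\|$ and a final one that queries $\widehat x$. There are now $r=q+2\le3q$ iterations. Taking $c_0$ small ensures $r\le\varepsilon^2m/36$. By Gram–Schmidt, replacing a redundant query with a new direction, we may assume that $p_1,\dots,p_r$ and $z_1,\dots,z_r$ are orthonormal. Write

$$U_k=\operatorname{span}(p_1,\dots,p_k),\qquad V_k=\operatorname{span}(z_1,\dots,z_k),\qquad\theta_k=\|P_{V_k}v\|^2,$$

with $V_0=\{0\}$. Since $\widehat x\in V_r$, success implies $\theta_r>\theta$. This event is the disjoint union of the events $E_k=\{\theta_{k-1}\le\theta<\theta_k\}$, $1\le k\le r$.

*Step 2: The likelihood of the answers.* We use Gaussian conditioning, as in Bayati and Montanari (2011). Under $\mathbb P_0$, the new part of the answer $A^{\mathsf T}p_k$ is its projection on $V_{k-1}^\perp$. The new part of $Az_k$ is its projection on $U_k^\perp$. By induction and rotation invariance, each new part is conditionally standard Gaussian on its subspace and independent of the block of $A$ that remains unexplored.

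Complete these parts with independent Gaussians on $V_{k-1}$ and $U_k$, respectively. This gives independent standard Gaussian vectors $g_k\in\mathbf R^n$ and $f_k\in\mathbf R^m$, independent of $v$, which determine all queries and answers. The $\sigma$-field $\mathcal F_k$ generated by $g_1,f_1,\dots,f_{k-1},g_k$ determines $U_k$ and $V_k$. Given $\mathcal F_k$, the matrix $A$ is distributed as

$$\sum_{j\le k}p_jg_j^{\mathsf T}P_{V_{j-1}}^\perp+\sum_{j<k}P_{U_j}^\perp f_jz_j^{\mathsf T}+P_{U_k}^\perp\widetilde AP_{V_{k-1}}^\perp,$$

where $\widetilde A$ is an independent standard Gaussian matrix. With $\Lambda_k=\mathbb E_0[\Lambda\mid v,\mathcal F_k]$, we have

$$\mathbb P(\text{success}\mid y)\le\sum_{k=1}^r\mathbb E_0[\Lambda_k\mathbf 1_{E_k}].\tag{7}$$

Fix $k$ and define

$$\alpha_j=\langle g_j,P_{V_{j-1}}^\perp v\rangle,\qquad \beta=\sum_{j=2}^k\alpha_jp_j,\qquad \zeta=\sum_{j<k}\langle z_j,v\rangle P_{U_j}^\perp f_j.$$

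Given $v$ and $\mathcal F_k$, the vector $Av$ is Gaussian with mean $\alpha_1p_1+\beta+\zeta$ and covariance $(1-\theta_{k-1})P_{U_k}^\perp$. Both $\beta$ and $\zeta$ are orthogonal to $s=\|s\|p_1$. Convolving with $\gamma_{\eta^2}$ gives

$$\Lambda_k=\Big(\frac\sigma\eta\Big)^k\Big(1-\frac{\theta_{k-1}}{\sigma^2}\Big)^{-(m-k)/2}e^{(X-Y)/2},\tag{8}$$

where

$$X=\frac{\|s\|^2}{\sigma^2}-\frac{(\|s\|-\alpha_1)^2}{\eta^2},\qquad Y=\frac{\|\beta+P_{U_k}\zeta\|^2}{\eta^2}+\frac{\|P_{U_k}^\perp\zeta\|^2}{\sigma^2-\theta_{k-1}}.$$

By Cauchy–Schwarz, $\|d\|^2/\sigma^2\le\|d'\|^2+\|d-d'\|^2/\eta^2$ for all vectors $d,d'$. Consequently

$$X\le\min\{\alpha_1^2,am\},\qquad Y\ge\big(\|\zeta\|^2/\sigma^2-\|\beta\|^2\big)_+.\tag{9}$$

Since $-\ln(1-t)\le t+t^2$ for $0\le t\le1/2$, it follows that on $E_k$,

$$2\ln\Lambda_k\le2r\ln\frac\sigma\eta+X+\theta^2m+\min\Big\{\theta m,\ \|\beta\|^2+\big(\theta_{k-1}m-\|\zeta\|^2\big)_+\Big\}.\tag{10}$$

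*Step 3: An exceptional event.* Let $\mathcal G$ be the event on which both of the following hold:

- the matrix $[P_{U_1}^\perp f_1,\dots,P_{U_r}^\perp f_r]$ has smallest singular value at least $(1-\varepsilon)\sqrt m$;
- $\sum_{j=2}^r\mathbf 1_{\{\theta_{j-1}\le\theta\}}\langle g_j,P_{V_{j-1}}v\rangle^2\le\varepsilon^2\theta m$.

Appendix 2 shows that

$$\mathbb P_0(\mathcal G^c\mid v,g_1)\le3e^{-\varepsilon^2m/32}.\tag{11}$$

By (10), $\Lambda_k\le(\sigma/\eta)^re^{X/2+\theta m}$ on $E_k$. The variable $X$ depends only on $\alpha_1=\langle g_1,v\rangle$, and $\mathbb E_0e^{X/2}=\eta/\sigma\le1$. As $\varepsilon^2/32\ge2\theta$, the total contribution of $\mathcal G^c$ to (7) is at most $3(\sigma/\eta)^re^{-\theta m}$.

*Step 4: Comparison with a nonadaptive observation.* Let $G$ have rows $g_1^{\mathsf T},\dots,g_r^{\mathsf T}$, and let $G'$ be $G$ without its first row. On $\mathcal G\cap E_k$,

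$$\theta_{k-1}m-\|\zeta\|^2\le2\varepsilon\theta m,\qquad\|\beta\|\le\|G'v\|+\varepsilon\sqrt{\theta m}.$$

Treating the cases $\|G'v\|^2\ge\theta m$ and $\|G'v\|^2<\theta m$ separately, we see that the minimum in (10) is at most $\min\{\theta m,\|G'v\|^2\}+5\varepsilon\theta m$. Now use (9), $a+\theta\le a'$ and $\theta\le\varepsilon$ to obtain

$$\Lambda_k\le(\sigma/\eta)^r\exp\Big(\tfrac12\min\{\|Gv\|^2,a'm\}+3\varepsilon\theta m\Big)\quad\text{on }\mathcal G\cap E_k.\tag{12}$$

The right side no longer involves the choices made by the method. Appendix 3 compares it with the likelihood of a single observation of $v$ in Gaussian noise, and proves

$$\mathbb E_0\Big[\exp\big(\tfrac12\min\{\|Gv\|^2,a'm\}\big)\mathbf 1_{\{\theta_r>\theta\}}\Big]\le e^{M_1r-7\varepsilon\theta m},\tag{13}$$

where $M_1>0$ depends only on $a,b,\tau$. Adding the contributions of $\mathcal G$ and $\mathcal G^c$ to (7) yields

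$$\mathbb P(\text{success}\mid y)\le4(\sigma/\eta)^re^{M_1r-\varepsilon\theta m}.$$

Finally, $\sigma/\eta\le\eta^{-2}$, $r\ln(1/\eta)\le3c_0m$ and $r\le3c_0m/\ln2$. The last bound is therefore at most $e^{-c_0m}$ if $c_0$ is small enough. ∎

## 4. Conclusion

We have determined where recovery in few iterations becomes possible for Gaussian measurements in the regime (2), when small noise must be tolerated. The boundary is $2eK\ln(n/K)$ measurements for all signals, and $2K\ln(n/K)$ for a signal independent of the matrix. Convex methods reach it with a bounded number of iterations per digit of accuracy. No refinement of OMP, and no other method of the form in Table 1, can pass it with $o(m)$ iterations.

## Appendices

### Appendix 1. Proof of Lemma 3.1

We combine a second moment bound with concentration, a device due to Frieze (1990). Fix $a_0\in(a_*,a)$, and let $Z$ count the $x\in\mathcal X$ with $\|\Phi x\|^2\le a_0K$. By (P.1),

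$$\mathbb EZ=N^Ke^{-mh(a_0)/2+o(m)}.$$

Take $x,x'\in\mathcal X$ with $\langle x,x'\rangle=\rho K$. Then $m(\|\Phi x\|^2+\|\Phi x'\|^2)/K$ is a sum of two independent $\chi_m^2$ variables with weights $1+\rho$ and $1-\rho$. For any $\lambda\ge0$, the probability that both signals are counted is thus at most

$$e^{\lambda a_0m}\big[1+2\lambda+\lambda^2(1-\rho^2)\big]^{-m/2}.$$

Put $t=1/a_0-1$, $p=2-\rho\in[1,2]$ and $\lambda=pt/2$. Since $p(1+\rho)\ge2$, the bracket is at least

$$1+pt+\tfrac12p(p-1)t^2\ge(1+t)^p=a_0^{-p}.$$

The probability is therefore at most $e^{-m(2-\rho)h(a_0)/2}$. For independent uniform $x,x'$, the variable $\rho K$ is binomial with parameters $K$ and $1/N$. As $h(a_0)<b$, we obtain

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{o(m)}\Big(1+N^{-1}e^{mh(a_0)/(2K)}\Big)^K\le e^{o(m)}2^K=e^{o(m)}.$$

Hence $\mathbb P(Z>0)\ge e^{-o(m)}$. The variable $\sqrt{m/K}\,\|\Phi x_\Phi\|$ is a $1$-Lipschitz function of $\sqrt m\,\Phi$. The lower tail bound in (P.2) forces its mean to be at most $\sqrt{a_0m}+o(\sqrt m)$. The upper tail bound then proves the lemma. ∎

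### Appendix 2. Proof of (11)

Condition on $v$ and $g_1$. The matrix in the definition of $\mathcal G$ equals $F-[p_1,\dots,p_r]W$. Here $F=[f_1,\dots,f_r]$, and $W$ is upper triangular with $W_{ij}=\langle p_i,f_j\rangle$ for $i\le j$.

The orthonormal vectors $p_1,\dots,p_j$ are determined before $f_j$, so these entries of $W$ are independent standard Gaussians. Filling the lower triangle with independent Gaussians and applying Jensen's inequality gives $\mathbb E\|W\|\le2\sqrt r$. By (P.2) with $t=\varepsilon\sqrt m/4$, the smallest singular value of $F-[p_1,\dots,p_r]W$ is at least

$$\sqrt m-3\sqrt r-2t\ge(1-\varepsilon)\sqrt m,$$

except with probability $2e^{-\varepsilon^2m/32}$.

Let $S$ be the sum in the second condition. Given the past, each of its terms is the square of a centred Gaussian with variance at most $\theta$. Thus $\mathbb Ee^{S/(4\theta)}\le2^{r/2}$, and

$$\mathbb P(S>\varepsilon^2\theta m)\le2^{r/2}e^{-\varepsilon^2m/4}\le e^{-\varepsilon^2m/32}.$$

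Adding the two bounds gives (11). ∎

### Appendix 3. Proof of (13)

For $\xi\in\mathbf R^r$, let $\mathbb Q_\xi$ be the law of $(v,G,F)$ with density $\exp(\langle\xi,Gv\rangle-\|\xi\|^2/2)$ relative to $\mathbb P_0$. Under this law $v$ is still uniform, while $G-\xi v^{\mathsf T}$ and $F$ are independent standard Gaussian matrices, independent of $v$. The vectors $z_1,\dots,z_r$ are the same functions of $(G,F)$ as before.

**Lemma A.1:** *Uniformly over $\|\xi\|^2\le a'm$ and over the method,*

$$\mathbb Q_\xi(\theta_r>\theta)\le5^re^{-\kappa\theta m/32+o(m)}.$$

*Proof:* Map a fixed $1/2$-net of the unit sphere of $\mathbf R^r$, of size at most $5^r$, into $V_r$ using the basis $z_1,\dots,z_r$. If $\theta_r>\theta$, one of the resulting unit vectors $z$ satisfies $\langle z,v\rangle>\sqrt\theta/2$. We bound the probability of this inequality for one such function $z=z(G,F)$.

Let $T$ be the support of $v$, and put $B=\{j:|z_j|>\sqrt{\theta/(16K)}\}$. Then $|B|\le16K/\theta$ and

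$$\langle z,v\rangle\le\sqrt\theta/4+\sqrt{|B\cap T|/K}.$$

So $B$ must contain the true index in at least $\ell=\lceil\theta K/16\rceil$ blocks.

Fix a set of $\ell$ blocks, and let $E$ be the event that $B$ contains all their true indices. Let $\mathbb Q'$ be the law obtained by omitting the shift $\xi v^{\mathsf T}$ in these blocks. Under $\mathbb Q'$, their true indices are independent, uniform and independent of $B$. The arithmetic–geometric mean inequality gives

$$\mathbb Q'(E)\le\Big(\frac{16K}{\theta\ell N}\Big)^\ell\le\exp\Big(-\frac{\ell m}{2K}\big(b-o(1)\big)\Big).$$

Given $v$, the two laws are Gaussian with identity covariance, and the squared distance between their means is at most $a'm\ell/K$. Hölder's inequality with exponent $p=\sqrt{b/a'}>1$ now gives

$$\mathbb Q_\xi(E)\le\exp\Big(\frac{(p-1)a'm\ell}{2K}\Big)\mathbb Q'(E)^{1-1/p}\le\exp\Big(-\frac{\ell m}{2K}\big(\kappa-o(1)\big)\Big).$$

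A union bound over the net and the at most $2^K=e^{o(m)}$ sets of blocks proves the lemma. ∎

Put $R=\sqrt{a'm}$ and $\delta=\sqrt{\varepsilon\theta m}\le R$. Take a $\delta$-net $\mathcal N$ of the ball of radius $R$ in $\mathbf R^r$, as in (P.3). Some $\xi\in\mathcal N$ is within $(\|Gv\|-R)_++\delta$ of $Gv$. For that point,

$$2\langle\xi,Gv\rangle-\|\xi\|^2=\|Gv\|^2-\|Gv-\xi\|^2\ge\min\{\|Gv\|^2,R^2\}-\delta^2,$$

because $t^2-(t-R+\delta)^2$ is nondecreasing for $t\ge R$. The left side of (13) is therefore at most

$$e^{\delta^2/2}\sum_{\xi\in\mathcal N}\mathbb Q_\xi(\theta_r>\theta)\le\big(5+10R/\delta\big)^r\exp\Big(\frac{\varepsilon\theta m}{2}-\frac{\kappa\theta m}{32}+o(m)\Big).$$

Since $R/\delta$ is a constant and $\kappa\ge256\varepsilon$, this proves (13). ∎

### Appendix 4. Proof of Theorems 2.1(c) and 2.2(c)

The first lemma records standard properties of $\Phi$ with the small failure probability that we need. Part (ii) is the quotient property used by Wojtaszczyk (2010).

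**Lemma A.2:** *For each $B>0$ there is $M=M(B,C)$ such that, with probability at least $1-e^{-Bm}$,*

*(i) $M^{-1}\|d\|\le\|\Phi d\|\le M\|d\|$ for all $2K$-sparse $d$;*

*(ii) every $f\in\mathbf R^m$ equals $\Phi z$ for some $z$ with $\|z\|_1\le M\sqrt K\|f\|$.*

*Proof:* There are at most $e^{(b+o(1))m}$ supports of size $2K$. By (P.2), the upper bound in (i) holds with a constant $M_0$ on an event $\mathcal U$ of probability at least $1-e^{-2Bm}$.

Let $\Phi'$ consist of the first $q\le m$ rows of $\Phi$, and fix $t>0$. On each support, take a $t/M_0$-net of the unit sphere, of size $e^{O(K)}$. By (P.1),

$$\mathbb P\big(\mathcal U,\ \|\Phi'd\|\le t\text{ for some unit $2K$-sparse }d\big)\le e^{(b+o(1))m}\big(4et^2m/q\big)^{q/2}.\tag{A1}$$

Taking $q=m$ and $t$ small gives the lower bound in (i).

For a unit vector $p$, let $\nu(p)$ be the Euclidean norm of the $K$ entries of $\Phi^{\mathsf T}p$ that are largest in absolute value. Each entry exceeds $\sqrt{L/(2m)}$ in absolute value with probability at least $e^{-L/2}$. The binomial lower tail bound gives $\nu(p)\ge\sqrt b/3$, except with probability $\exp(-Ke^{L/2}/8)$.

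Since $Ke^{L/2}/m\to\infty$, this holds throughout a $\sqrt b/(6M_0)$-net of the sphere, except with probability $e^{-2Bm}$. On $\mathcal U$ the function $\nu$ is $M_0$-Lipschitz. Hence $\|\Phi^{\mathsf T}p\|_\infty\ge\sqrt b/(6\sqrt K)$ for all unit $p$, and duality gives (ii). ∎

*Proof of Theorem 2.1(c):* Read the first $q=\lceil4bm/\ln(1/\eta)\rceil$ rows, and return a best $K$-sparse least squares fit to the first $q$ measurements. For small $\eta$ we have $q\le m$ and $4e\eta m/q\le\eta^{3/4}$. With $t=\sqrt\eta$, the bound (A1) is then at most $e^{-bm/2+o(m)}$. Thus, with probability tending to one, all $K$-sparse $x$ and all $w$ satisfy

$$\sqrt\eta\,\|\widehat x-x\|\le\|\Phi'(\widehat x-x)\|\le2\|w\|.\qquad∎$$

The next lemma is a form of the estimate behind the Donoho–Tanner thresholds.

**Lemma A.3:** *Let $b<1$, $\rho\in(\sqrt b,1)$ and $|T|=K$. Except with probability $\exp(-mh(b/\rho^2)/2+o(m))$, every $d\in\ker\Phi$ satisfies $\|d_T\|_1\le\rho\|d_{T^c}\|_1$.*

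*Proof:* A closed convex cone $\mathcal C\subset\mathbf R^n$ has intrinsic volumes $\upsilon_0,\dots,\upsilon_n\ge0$, which sum to one. If $\mathcal C$ is not a subspace, then

$$\mathbb P(\mathcal C\cap\ker\Phi\ne\{0\})\le\sum_{k\ge m}\upsilon_k$$

by the Crofton formula and interlacing (Amelunxen et al., 2014, Section 5). For a standard Gaussian vector $g$, the squared distance from $g$ to the polar cone $\mathcal C^\circ$ is a mixture of $\chi_k^2$ laws with weights $\upsilon_k$ (McCoy & Tropp, 2014). Thus, for $0<t<1$,

$$\mathbb P(\mathcal C\cap\ker\Phi\ne\{0\})\le t^{m/2}\sum_k\upsilon_kt^{-k/2}=t^{m/2}\,\mathbb E\,e^{(1-t)\operatorname{dist}(g,\mathcal C^\circ)^2/2}.$$

Take $\mathcal C=\{d:\langle s,d_T\rangle\ge\rho\|d_{T^c}\|_1\}$, where $s\in\{\pm1\}^T$, and put $\lambda=\sqrt{2L}$. The polar cone contains every vector that equals $-\lambda s/\rho$ on $T$ and is bounded by $\lambda$ elsewhere. Therefore

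$$\operatorname{dist}(g,\mathcal C^\circ)^2\le\sum_{j\in T}(g_j+\lambda s_j/\rho)^2+\sum_{j\notin T}(|g_j|-\lambda)_+^2.$$

In the resulting bound on the expectation, each $j\in T$ contributes the factor $t^{-1/2}e^{(1-t)L/(t\rho^2)}$. Each other index contributes at most $1+t^{-1/2}e^{-\lambda^2/2}=1+t^{-1/2}K/n$. With $t=b/\rho^2$, the probability is at most $\exp(m(\ln t+1-t)/2+o(m))$. Summing over the $2^K$ sign vectors completes the proof. ∎

*Proof of Theorem 2.2(c):* Choose $\rho$ close to one and $B$ large, so that Lemmas A.2 and A.3 both hold outside an event of the required probability. Define the norm

$$\|d\|_*=\max\{\|d\|,\|d\|_1/\sqrt K\}.$$

We claim that there is a constant $D_0\ge1$ such that, for all $d,u\in\mathbf R^n$ and all $x$ supported in $T$,

$$\|\Phi d\|\le D_0\|d\|_*,\qquad\|u-x\|_*\le D_0\Big(\|\Phi(u-x)\|+\frac{(\|u\|_1-\|x\|_1)_+}{\sqrt K}\Big).\tag{A2}$$

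Split $d$ into groups of $K$ entries in decreasing order of magnitude. The Euclidean norms of the groups after the first sum to at most $\|d\|_1/\sqrt K$. Lemma A.2(i) then gives the first inequality, and also

$$\|d\|\le M\|\Phi d\|+(M^2+1)\|d\|_1/\sqrt K.$$

Now let $d=u-x$, and choose $z$ as in Lemma A.2(ii) with $\Phi z=\Phi d$. Lemma A.3, applied to $d-z$, gives $\|d_T\|_1\le\rho\|d_{T^c}\|_1+\|z\|_1$. The triangle inequality gives $\|d_{T^c}\|_1\le\|d_T\|_1+\|u\|_1-\|x\|_1$. Hence

$$\|d\|_1\le\frac2{1-\rho}\Big(M\sqrt K\|\Phi d\|+(\|u\|_1-\|x\|_1)_+\Big),$$

which completes the proof of (A2).

We use restarts of the generalized conditional gradient method (Bach, 2015). Set

$$\omega=(10D_0)^{-2},\qquad J=\lceil16D_0^2/\omega^2\rceil,\qquad R_l=2^{1-l}D_0\|y\|,\qquad x^0=0.$$

Stage $l\ge0$ starts from $u_0=x^l$ and uses $\lambda=\omega R_l/\sqrt K$. For $j=0,\dots,J-1$, it computes

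$$s_j\in\arg\min_{\|s-x^l\|_*\le R_l}\big\{\lambda\|s\|_1-\langle\Phi^{\mathsf T}(y-\Phi u_j),s\rangle\big\},\qquad u_{j+1}=u_j+\frac2{j+2}(s_j-u_j),$$

and it ends with $x^{l+1}=u_J$. Each inner step is one iteration of Table 1, and the method does not use $T$.

Suppose that $\|x-x^l\|_*\le R_l$ and $\|w\|\le\omega R_l$. Let $H(u)=\frac12\|y-\Phi u\|^2+\lambda\|u\|_1$ and $\Delta_j=H(u_j)-H(x)$. Convexity, the choice of $s_j$ and (A2) give

$$\Delta_{j+1}\le\frac j{j+2}\Delta_j+\frac{8D_0^2R_l^2}{(j+2)^2}.$$

By induction, $\Delta_J\le8D_0^2R_l^2/(J+2)\le\omega^2R_l^2/2$. It follows that

$$\tfrac12\|y-\Phi u_J\|^2+\lambda(\|u_J\|_1-\|x\|_1)\le\omega^2R_l^2.$$

Thus $\|u_J\|_1-\|x\|_1\le\omega R_l\sqrt K$. Since $\|u_J-x\|_1\le2R_l\sqrt K$, we also have $\|y-\Phi u_J\|^2\le6\omega R_l^2$. By (A2),

$$\|x^{l+1}-x\|_*\le D_0\big(\sqrt{6\omega}+2\omega\big)R_l\le R_l/2=R_{l+1}.$$

First assume $\|x\|_*\le R_0$. Then $\|x^l-x\|_*\le R_l$ for all $l$ up to and including the first index $l_0$ with $\|w\|>\omega R_{l_0}$, or for all $l$ if there is no such index. Stage $l$ moves the estimate by at most $R_l$, so after $l_0$ the error is at most $3R_{l_0}\le3\|w\|/\omega$. As $\|y\|\le D_0\|x\|+\|w\|$, inequality (5) follows.

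Finally assume $\|x\|_*>R_0$. Taking $u=0$ in (A2) gives $\|x\|_*\le R_0/2+D_0\|w\|$, so $R_0<\|x\|_*<2D_0\|w\|$. All estimates satisfy $\|x^l\|_*\le2R_0$. The error is therefore at most $6D_0\|w\|$, and (5) holds in this case too. ∎
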